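\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\Large\bf An Elementary Derivation of the\\[1mm]
Baker--Forrester Fluctuation Formulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\begin{quote}
The joint characteristic function of the statistics
$\frac12\sum_{j=1}^N(\theta_j-\pi)$ and $-\sum_{j=1}^N\log 2|\sin(\theta_j/2)|$
in the circular ensemble is evaluated, for every $N$ and every $\beta>0$, by one
integration by parts of Aomoto's type followed by one limit. It is obtained as a
product of rational factors, from which the central limit theorem at fixed
$\beta$ can be read off. The results are known. The proof needs no Selberg or
Morris integral, no normalization constant, no analytic continuation and no
matrix model. The companion formulas for the trace in the Gaussian and Laguerre
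ensembles follow from real changes of variables.
\end{quote}

\vspace{.3cm}

\section{INTRODUCTION}

For a few sums $\sum_j f(\lambda_j)$ over the eigenvalues of a random matrix,
the probability density function (p.d.f.) $P(u)$, or its Fourier transform
$\tilde P(k)$, is known exactly at every matrix size $N$. Two such linear
statistics belong to the circular ensemble, in which the eigenvalues
$z_j=e^{i\theta_j}$ have the p.d.f.
\begin{equation}\label{W}
W=\frac1{C_N}\prod_{1\le j<l\le N}|z_l-z_j|^\beta,\qquad 0<\theta_j<2\pi .
\end{equation}
In log-gas terminology they are the dipole moment and the potential,
\begin{equation}
D=\frac12\sum_{j=1}^N(\theta_j-\pi),\qquad
V=-\sum_{j=1}^N\log 2|\sin(\theta_j/2)| .
\end{equation}
Throughout, $\beta>0$ is fixed and $c:=\beta/2$. The main result of Baker and
Forrester [1] consists of the evaluations
\begin{align}
\tilde P_D(k)&=\prod_{j=0}^{N-1}
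\frac{\Gamma(1+cj)^2}{\Gamma(1+cj+k/2)\,\Gamma(1+cj-k/2)},\label{PD}\\
\tilde P_V(k)&=\prod_{j=0}^{N-1}
\frac{\Gamma(1+cj)\,\Gamma(1+cj-ik)}{\Gamma(1+cj-ik/2)^2},\label{PV}
\end{align}
and, for rational $\beta$, of their large-$N$ form. In both cases
$N^{k^2/2\beta}\tilde P(k)$ has an explicit limit, and
\begin{equation}\label{CLT}
\tilde P(k/\sigma_N)\to e^{-k^2/2},\qquad
\sigma_N:=\Big(\frac1\beta\log N\Big)^{1/2}.
\end{equation}
They took the evaluations from the Morris integral [2] and obtained the
asymptotics through the Barnes $G$-function.

Since $-V+iD=\sum_j\log(1-z_j)$, these are statements about the logarithm of the
characteristic polynomial, and in that form they became widely known through
Keating and Snaith [3]. The restriction to rational $\beta$ has since been
removed, and much finer limit theorems are available [4--6]. Fisher--Hartwig
asymptotics for general $\beta$ are the subject of the recent work [7].

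Two routes to (\ref{PD}) and (\ref{PV}) are in use. The first passes through the
Morris integral, which is usually deduced from the Selberg integral at special
values of the parameters and then extended by Carlson's theorem (see [8]). The
short proofs of the Selberg integral, due to Aomoto [9] and Anderson [10], both
involve an induction on the dimension (see [11, Ch.~8]). Direct proofs by
Laurent polynomials [12--14] require integer parameters, and so must also be
followed by a continuation argument. The second route factors the characteristic
polynomial into independent random variables. Bourgade, Hughes, Nikeghbali and
Yor [15] did this for $\beta=2$ by decomposing Haar measure, and Bourgade,
Nikeghbali and Rouault [4] did it for all $\beta$. Once the factorization is
granted the remainder is short. For general $\beta$, however, the factorization
rests on orthogonal polynomials on the unit circle and on the theorem of Killip
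and Nenciu [16] giving the law of the Verblunsky coefficients.

Our aim is a proof, starting from (\ref{W}), which needs none of this apparatus.
An integration by parts describes the effect of adding charge at the point
$z=1$. When that charge becomes large, all the eigenvalues are driven to $z=-1$,
where averages are trivial. These two facts together give, for instance,
\begin{equation}\label{sine}
\tilde P_D(k)=\prod_{j=0}^{N-1}\prod_{m=1}^\infty
\Big(1-\frac{k^2}{4(m+cj)^2}\Big).
\end{equation}
The central limit theorem then holds because $\sum_{j,m}(m+cj)^{-2}$ grows like
$c^{-1}\log N$, while $\sum_{j,m}(m+cj)^{-3}$ stays bounded.

The closest earlier argument is that of Aomoto [9], to whom the integration by
parts and the symmetrization of Section 3.1 are due. The ratios found there are
known from the constant term form of his theorem ([17], [13, Thm.~1.3]).
Iterating a recurrence until a parameter is infinite is a classical way to
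evaluate the beta integral [11, \S1.1], and the large charge limit is the one by
which Bombieri deduced Mehta's integral from Selberg's (see [8], and [12] for
the circle). What we add is to take this limit in a \emph{ratio} of two averages
on the circle. The unknown integral then cancels, so the induction on $N$ and
the passage from interval to circle both disappear. Moreover the answer arrives
in the form (\ref{sine}), for which no asymptotics of special functions are
needed. Related double sums occur in the cumulants of [3], and the connection
between the Morris integral and the double gamma function is developed in [18].

Section 2 disposes of the Gaussian and Laguerre results of [1]. Section 3
contains the whole proof of the main result. Section 4 is supplementary: it
recovers the $G$-function form of the limit and the Morris integral, and
strengthens (\ref{CLT}) to convergence of the p.d.f.'s.

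\section{THE TRACE IN THE GAUSSIAN AND LAGUERRE ENSEMBLES}

In both ensembles a standard change of variables separates the trace from the
other coordinates, so that the contour shifts of [1] can be avoided.

\subsection{Gaussian ensemble}

With the scaling of [1], the eigenvalue p.d.f.\ is proportional to
$e^{-\beta N\sum_j\lambda_j^2}\prod_{j<l}|\lambda_l-\lambda_j|^\beta$. Put
$\lambda_j=u/N+y_j$, where $u=\sum_j\lambda_j$ and $\sum_jy_j=0$. The Jacobian
is constant, the differences do not involve $u$, and
$\sum_j\lambda_j^2=u^2/N+\sum_jy_j^2$. Hence for every $N$
\begin{equation}
P(u)=(\beta/\pi)^{1/2}e^{-\beta u^2},\qquad \tilde P(k)=e^{-k^2/4\beta}.
\end{equation}

\subsection{Laguerre ensemble}

Here the p.d.f.\ is proportional to
$\prod_j\lambda_j^{c\alpha}e^{-\beta N\lambda_j}
\prod_{j<l}|\lambda_l-\lambda_j|^\beta$ on $\lambda_j>0$, with $c\alpha>-1$. Put
$\lambda_j=ty_j$, where $t=\sum_j\lambda_j$ and $\sum_jy_j=1$. The Jacobian is
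$t^{N-1}$, so by homogeneity $t$ has the gamma p.d.f.
\begin{equation}
\frac{(\beta N)^\eta}{\Gamma(\eta)}\,t^{\eta-1}e^{-\beta Nt},\qquad
\eta=N+c\alpha N+cN(N-1).
\end{equation}
The centred trace $u=t-\eta/(\beta N)$ therefore has
\begin{equation}
\tilde P(k)=e^{-ik\eta/(\beta N)}\Big(1-\frac{ik}{\beta N}\Big)^{-\eta}.
\end{equation}
For fixed $\alpha$ and $k$ this equals
$\exp\big(-\eta k^2/(2\beta^2N^2)+O(1/N)\big)$, which tends to $e^{-k^2/4\beta}$.

\section{DIPOLE MOMENT AND POTENTIAL IN THE CIRCULAR ENSEMBLE}

Let $\langle\;\rangle$ denote the average with respect to (\ref{W}). For complex
$a,b$ with ${\rm Re}(a+b)>-1$ define, using principal powers,
\begin{equation}\label{F}
F_N(a,b):=\langle g\rangle,\qquad
g:=\prod_{j=1}^N(1-z_j)^a(1-\bar z_j)^b=e^{i(a-b)D-(a+b)V}.
\end{equation}
The average exists because $W$ and $D$ are bounded and
$|1-e^{i\theta}|^{{\rm Re}(a+b)}$ is integrable. For real $k_1,k_2$,
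\begin{equation}\label{char}
\langle e^{ik_1D+ik_2V}\rangle=F_N(a,b)\quad\text{with}\quad
a=\frac{k_1-ik_2}2,\quad b=\frac{-k_1-ik_2}2,\quad ab=-\frac{k_1^2+k_2^2}4 .
\end{equation}
In all sums and products over $j$ and $m$ we abbreviate $x:=m+cj$.

\vspace{.2cm}
\noindent
{\bf Proposition 3.1} \ \emph{Let $\beta>0$ and ${\rm Re}(a+b)>-1$.}

\noindent
(i) \emph{For every $N\ge1$,}
\begin{equation}\label{main}
F_N(a,b)=\prod_{j=0}^{N-1}\prod_{m=1}^\infty\Big(1+\frac{ab}{x(x+a+b)}\Big)
=\prod_{j=0}^{N-1}
\frac{\Gamma(1+cj)\,\Gamma(1+cj+a+b)}{\Gamma(1+cj+a)\,\Gamma(1+cj+b)} .
\end{equation}
(ii) \emph{As $N\to\infty$ with $\beta$ fixed, $N^{-ab/c}F_N(a,b)$ converges
locally uniformly in $(a,b)$ to the continuous function $\Phi(a,b)$ given by
(\ref{Phi}) below, and $\Phi(0,0)=1$.}

\noindent
(iii) \emph{In the same limit, $(D,V)/\sigma_N$ converges in distribution to a
pair of independent standard Gaussians.}

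\vspace{.2cm}
Setting $k_2=0$ or $k_1=0$ in (\ref{char}) gives (\ref{PD})--(\ref{sine}), for
all $\beta>0$. The proof occupies the next three subsections.

\subsection{Adding charge at $z=1$}

For $0\le p\le N$ put
\[
f_p:=(1-z_1)\cdots(1-z_p)\,gW,\qquad
J_p:=\int_{(0,2\pi)^N}f_p\,d\theta ,
\]
so that $J_0=F_N(a,b)$ and $J_N=F_N(a+1,b)$. For $p\ge1$, logarithmic
differentiation gives
\begin{equation}\label{der}
-i\frac{\partial f_p}{\partial\theta_p}
=(a+1)f_p-(a+b+1)f_{p-1}+c\sum_{j\ne p}\frac{z_p+z_j}{z_p-z_j}\,f_p .
\end{equation}
Every term on the right is absolutely integrable. Indeed, since
$|1-z_p|^{1+{\rm Re}(a+b)}$ is bounded, the $j$th term of the sum is at most a
constant times $|z_p-z_j|^{\beta-1}\prod_{l\ne p}|1-z_l|^{{\rm Re}(a+b)}$. As a
function of $\theta_p$, $f_p$ is continuous, is smooth except at finitely many
points, and tends to zero at $0$ and $2\pi$. So the integral of the left side
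of (\ref{der}) is zero.

To integrate the $j$th term of the sum, interchange $\theta_j$ and $\theta_p$.
If $j<p$ then $f_p$ is unchanged and the fraction changes sign, so the integral
vanishes. If $j>p$ then $f_{p-1}$ is unchanged. Writing $f_p=(1-z_p)f_{p-1}$ and
averaging over the interchange, we get
\[
\int\frac{z_p+z_j}{z_p-z_j}\,f_p\,d\theta
=-\int\frac{z_p+z_j}2\,f_{p-1}\,d\theta
=-\int z_pf_{p-1}\,d\theta=J_p-J_{p-1}.
\]
There are $N-p$ such terms, and so
\[
\big(1+c(N-p)+a\big)J_p=\big(1+c(N-p)+a+b\big)J_{p-1}.
\]
The coefficient on the right has positive real part. Taking $p=1,\dots,N$ in
turn gives
\begin{equation}\label{rec}
F_N(a,b)=F_N(a+1,b)\prod_{j=0}^{N-1}\frac{1+cj+a}{1+cj+a+b}.
\end{equation}
The reflection $\theta_j\mapsto2\pi-\theta_j$ shows that $F_N(a,b)=F_N(b,a)$, so
the same recurrence holds in $b$.

\subsection{The limit of large charge}

Apply (\ref{rec}) $n$ times in $a$ and then $n$ times in $b$:
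\[
F_N(a,b)=F_N(a+n,b+n)\prod_{j=0}^{N-1}
\frac{\prod_{m=1}^n(x+a)(x+b)}{\prod_{m=1}^{2n}(x+a+b)} .
\]
Divide this by its special case $a=b=0$, in which the left side is $1$. The
result is
\begin{equation}\label{three}
F_N(a,b)=\frac{F_N(a+n,b+n)}{F_N(n,n)}\;\cdot\;
\prod_{j=0}^{N-1}\prod_{m=n+1}^{2n}\Big(1+\frac{a+b}x\Big)^{-1}\cdot\;
\prod_{j=0}^{N-1}\prod_{m=1}^{n}\frac{(x+a)(x+b)}{x(x+a+b)} .
\end{equation}
Now let $n\to\infty$ with $N$ fixed. The second of the three factors tends to
$2^{-N(a+b)}$, because $\sum_{m=n+1}^{2n}x^{-1}\to\log2$ and
$\sum_{m=n+1}^{2n}x^{-2}\to0$.

The first factor tends to $2^{N(a+b)}$. To see this, write it as
$\langle gQ^n\rangle/\langle Q^n\rangle$ with $Q:=\prod_j|1-z_j|^2$. On
$[0,2\pi]^N$ the function $Q$ attains its maximum $4^N$ only at
$(\pi,\dots,\pi)$, where $g$ is continuous and has the value
$g_*=2^{N(a+b)}$. Given $\epsilon>0$, take an open neighbourhood of this point
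on which $|g-g_*|<\epsilon$. Outside it $Q\le q$ for some $q<4^N$. Fix
$q'\in(q,4^N)$. As $W>0$ almost everywhere, the event $Q>q'$ has probability
$\delta>0$, and so
\[
\left|\frac{\langle gQ^n\rangle}{\langle Q^n\rangle}-g_*\right|
\le\epsilon+\frac{\langle|g-g_*|\rangle}{\delta}\Big(\frac q{q'}\Big)^n .
\]
The last term tends to zero, which proves the claim.

The first two factors in (\ref{three}) thus cancel in the limit, and the third
tends to the double product in (\ref{main}). Its expression by gamma functions
is Euler's limit formula
\begin{equation}\label{Euler}
\frac1{\Gamma(y)}=\lim_{n\to\infty}\frac{y(y+1)\cdots(y+n-1)}{n!\,n^{y-1}},
\qquad y\in\mathbb C .
\end{equation}
This proves (i).

\subsection{The limit $N\to\infty$}

For $j\ge1$, comparison with an integral places $\sum_{m\ge1}x^{-2}$ between
$1/(cj+1)$ and $1/(cj)$, so it equals $1/(cj)+O(j^{-2})$. Hence there is a
constant $\kappa$, depending only on $\beta$, such that
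\begin{equation}\label{S}
S_N:=\sum_{j=0}^{N-1}\sum_{m=1}^\infty\frac1{x^2}=\frac1c\log N+\kappa+o(1).
\end{equation}
In the same way $\sum_{m\ge1}x^{-3}=O(j^{-2})$, so the sum of $x^{-3}$ over all
$j\ge0$, $m\ge1$ is finite.

On a compact subset of ${\rm Re}(a+b)>-1$, the ratio $|x+a+b|/x$ is bounded away
from zero for $x\ge1$. Therefore, uniformly on that subset,
\[
h_x(a,b):=\Big(1+\frac{ab}{x(x+a+b)}\Big)e^{-ab/x^2}=1+O(x^{-3}),
\]
and the product of the $h_x$ over all $j\ge0$, $m\ge1$ converges absolutely and
uniformly. By (\ref{main}), $F_N=e^{abS_N}\prod_{j<N}\prod_m h_x$. With
(\ref{S}) this gives
\begin{equation}\label{Phi}
N^{-ab/c}F_N(a,b)\to\Phi(a,b):=
e^{\kappa ab}\prod_{j=0}^\infty\prod_{m=1}^\infty h_x(a,b)
\end{equation}
locally uniformly, which proves (ii).

Finally, replace $k_1,k_2$ in (\ref{char}) by $k_1/\sigma_N,k_2/\sigma_N$. Then
$N^{ab/c}=e^{-(k_1^2+k_2^2)/2}$ and $(a,b)\to(0,0)$, so (ii) gives
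\[
\big\langle e^{i(k_1D+k_2V)/\sigma_N}\big\rangle\to e^{-(k_1^2+k_2^2)/2}.
\]
By L\'evy's continuity theorem this is (iii). \hfill$\Box$

\section{RELATIONSHIP TO OTHER FORMS OF THE RESULTS}

Nothing in this section is used in the proof of Proposition 3.1.

\subsection{Rational $\beta$}

When $c=s/r$ with $r,s$ positive integers, the limit (\ref{Phi}) is expressed in
[1] by the Barnes function. To compare the two forms we use two of its
properties [19]. The first is $G(t+1)=\Gamma(t)G(t)$. The second is that, for
fixed complex $t$ and $n\to\infty$,
\begin{equation}\label{Barnes}
G(n+t)=\exp\Big(A_n+B_nt+\tfrac12t^2\log n+o(1)\Big),
\end{equation}
with $A_n,B_n$ independent of $t$. Put
\[
R(u):=\frac{G(u+a/s)\,G(u+b/s)}{G(u)\,G(u+(a+b)/s)},\qquad
u_{pl}:=\frac pr+\frac ls\quad(0\le p<r,\ 1\le l\le s).
\]
In (\ref{main}) take $N=rn$, $j=p+r\nu$ and $m=l+s\mu$, so that
$x=s(u_{pl}+\mu+\nu)$. The product over $\mu\ge0$ is evaluated by (\ref{Euler}),
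and the product over $0\le\nu<n$ then telescopes:
\[
F_{rn}(a,b)\prod_{p,l}R(u_{pl}+n)=\prod_{p,l}R(u_{pl}).
\]
By (\ref{Barnes}), $R(u+n)\sim n^{-ab/s^2}$, and hence
\begin{equation}
\Phi(a,b)=r^{-ab/c}\prod_{p=0}^{r-1}\prod_{l=1}^sR(u_{pl}).
\end{equation}
For $a=-b=k/2$ and for $a=b=-ik/2$ these are the constants in (3.23) and (3.27)
of [1], where $ps/r$ should read $p/r$. The power of $r$ is absent there because
$N$ stands for our $n$.

\subsection{The Morris integral}

The value of $C_N$ was never needed, but it now follows by a standard argument.
Fixing one of $N+1$ eigenvalues at $z=1$ by rotation gives
$C_{N+1}=2\pi C_NF_N(c,c)$. The gamma functions in $F_N(c,c)$ telescope, and
$C_1=2\pi$, so
\[
C_N=(2\pi)^N\,\frac{\Gamma(1+cN)}{\Gamma(1+c)^N}.
\]
Multiplying (\ref{main}) by this constant yields the Morris integral for $c>0$
and ${\rm Re}(a+b)>-1$.

\subsection{Convergence of the p.d.f.}

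The central limit theorem is proved in [1] in the form (\ref{CLT}), but it is
also displayed there as a statement about $P(u)$. That stronger reading is valid
as well.

\vspace{.2cm}
\noindent
{\bf Proposition 4.1} \ \emph{Fix $\beta>0$. For $N\ge4$ each of $D$ and $V$ has
a continuous p.d.f.\ $P$, and
$\sigma_NP(\sigma_Nu)\to(2\pi)^{-1/2}e^{-u^2/2}$ uniformly in $u$ as
$N\to\infty$.}

\vspace{.2cm}
\noindent
{\it Proof.} Let $\phi_j(k)$ be the $j$th factor of (\ref{PD}) or (\ref{PV}),
and put $y=1+cj$. We first check that, for real $k$ and each fixed $j$,
\begin{equation}\label{phi}
|\phi_j(k)|\le1,\qquad \phi_j(k)=O(|k|^{-1/2}).
\end{equation}
For $D$, (\ref{main}) gives $\phi_j(k)=F_1(cj+k/2,cj-k/2)/F_1(cj,cj)$. This is
the Fourier transform of the p.d.f.\ proportional to $\cos^{2cj}u$ on
$|u|<\pi/2$, which has bounded variation, and (\ref{phi}) follows. For $V$, the
duplication formula gives
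\[
|\phi_j(k)|=\frac{\rho(y/2)\,\rho((y+1)/2)}{\rho(y)^2},\qquad
\rho(v):=\frac{|\Gamma(v-ik/2)|}{\Gamma(v)}
=\prod_{m=0}^\infty\Big(1+\frac{k^2}{4(v+m)^2}\Big)^{-1/2}.
\]
This is at most $1$ because $\rho$ is nondecreasing and $y\ge1$, and it is
$O(|k|^{1/2-y})$ by Stirling's formula.

Applying the second bound in (\ref{phi}) to the first four factors, we get
$|\tilde P(k)|\le Kk^{-2}$ for $N\ge4$, with $K$ independent of $N$. In
particular $P$ is continuous and is given by Fourier inversion.

Next, with $t=k^2/x^2\le1$, a factor of the double product in (\ref{main}) has
modulus $1-t/4$ for $D$ and $(1+t/4)(1+t)^{-1/2}$ for $V$. Both are at most
$e^{-t/12}$, since $\log(1+t)\ge2t/3$ on $[0,1]$. Let $M=\lceil\sqrt N\rceil$.
For $|k|\le cM$ use this bound when $j\ge M$, and $|\phi_j|\le1$ when $j<M$. As
$S_N-S_M\sim\sigma_N^2$, for large $N$ we obtain
\[
|\tilde P(k)|\le e^{-k^2(S_N-S_M)/12}\le e^{-k^2\sigma_N^2/13},\qquad |k|\le cM .
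\]
On the remaining range,
$\sigma_N\int_{|k|>cM}|\tilde P(k)|\,dk\le2K\sigma_N/(cM)\to0$. By dominated
convergence (\ref{CLT}) therefore holds in $L^1(dk)$, and Fourier inversion
completes the proof. \hfill$\Box$

\section*{REFERENCES}
\begin{description}
\item[][1] T.H.~Baker and P.J.~Forrester, {\it Finite $N$ fluctuation formulas
for random matrices}, J.~Stat.~Phys. {\bf 88}, 1371 (1997); cond-mat/9701133
\item[][2] W.G.~Morris, {\it Constant term identities for finite and affine root
systems}, Ph.D.\ thesis, University of Wisconsin, Madison (1982)
\item[][3] J.P.~Keating and N.C.~Snaith, Commun.~Math.~Phys. {\bf 214}, 57 (2000)
\item[][4] P.~Bourgade, A.~Nikeghbali and A.~Rouault, {\it Circular Jacobi
ensembles and deformed Verblunsky coefficients}, arXiv:0804.4512
\item[][5] J.~Najnudel, A.~Nikeghbali and A.~Rouault, {\it Limit theorems for
orthogonal polynomials related to circular ensembles}, arXiv:1302.6501
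\item[][6] M.~Dal Borgo, E.~Hovhannisyan and A.~Rouault, {\it Mod-Gaussian
convergence for random determinants and random characteristic polynomials},
arXiv:1707.00449
\item[][7] R.~Chhaibi, P.-L.~M\'eliot, J.~Najnudel and A.~Nikeghbali,
{\it Fisher--Hartwig asymptotics and critical moments for the circular beta
ensemble}, arXiv:2611.02205
\item[][8] P.J.~Forrester and S.O.~Warnaar, Bull.~Amer.~Math.~Soc. {\bf 45}, 489
(2008)
\item[][9] K.~Aomoto, SIAM J.~Math.~Anal. {\bf 18}, 545 (1987)
\item[][10] G.W.~Anderson, Forum Math. {\bf 3}, 415 (1991)
\item[][11] G.E.~Andrews, R.~Askey and R.~Roy, {\it Special Functions}
(Cambridge University Press, 1999)
\item[][12] P.J.~Forrester, {\it Normalization of the wavefunction for the
Calogero--Sutherland model with internal degrees of freedom}, cond-mat/9412058
\item[][13] I.M.~Gessel, L.~Lv, G.~Xin and Y.~Zhou, J.~Combin.~Theory Ser.~A
{\bf 115}, 1417 (2008)
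\item[][14] G.~K\'arolyi, Z.L.~Nagy, F.~Petrov and V.~Volkov, {\it A new
approach to constant term identities and Selberg-type integrals},
arXiv:1312.6369
\item[][15] P.~Bourgade, C.P.~Hughes, A.~Nikeghbali and M.~Yor, Duke Math.~J.
{\bf 145}, 45 (2008)
\item[][16] R.~Killip and I.~Nenciu, Int.~Math.~Res.~Not. {\bf 2004}, 2665 (2004)
\item[][17] K.W.J.~Kadell, SIAM J.~Math.~Anal. {\bf 19}, 969 (1988)
\item[][18] D.~Ostrovsky, J.~Stat.~Phys. {\bf 164}, 1292 (2016)
\item[][19] E.W.~Barnes, Quarterly J.~Pure Appl.~Math. {\bf 31}, 264 (1900)
\end{description}

\end{document}
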